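# Sharp Bias Bounds and Sign Reversal of the Permutation Importance Measure in Random Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation importance of a Random Forest is widely used to separate informative variables from noise. Ramosaj and Pauly proved that it is asymptotically unbiased when the features are independent and the forest is $L_2$-consistent. We determine what remains of this guarantee when consistency is weakened or dropped. If $I$ is the theoretical importance of a variable and $R$ the excess risk of the forest, the bias is at most $\sqrt{2IR}$ in absolute value. We show that Breiman's forest comes arbitrarily close to every value in this range, for all informative variables at once. In particular, there are sparse models with independent fair binary features in which the permutation importances are arbitrarily close to *minus* the theoretical importances. With high probability, every informative variable is then ranked below every noise variable. This holds for fully grown trees, any fixed fraction of candidate features and any signal-to-noise ratio, at all sample sizes from logarithmic to exponential in the dimension.

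## 1. Introduction

A Random Forest [4] averages greedy regression trees, each grown on a random part of the data. The observations left out of a tree provide a built-in measure of relevance: one permutes a feature among them and records how much the squared error grows. We call the average over all trees the Random Forest permutation importance measure (RFPIM). Positive values are read as signal and negative values as chance. The test of Janitza, Celik and Boulesteix [10], for instance, builds its null distribution from the non-positive scores.

Most criticism of the RFPIM concerns dependent features [8, 9, 15]. A recent example is [5], where independent noise outranks correlated signal at low signal-to-noise ratios. For independent features the theory is favourable. Ramosaj and Pauly [13] proved exact unbiasedness for noise variables and asymptotic unbiasedness for informative ones. Bénard, Da Veiga and Scornet [2] established $L_1$-convergence, and Föge et al. [7] a central limit theorem. For informative variables, all of these results assume consistency of the forest or conditions that imply it.

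Consistency is known for additive models [11, 14], but greedy trees can fail in other models [3, 6]. Closest to our work, Tan, Klusowski and Balasubramanian [16] proved that greedy trees need exponentially many observations, in the dimension $p$, to learn a pure interaction of binary features. Such features are hardly ever used for a cut, so their importance is near zero. One might therefore hope that an inconsistent forest merely overlooks some variables, or that an accurate forest at least gets the signs right.

We show that both hopes fail, and we quantify the failure. First, we find the exact range of the bias in terms of the risk of the forest. Every point of this range is approached by the ordinary CART algorithm, simultaneously for all informative variables. Secondly, we show that under all assumptions of [13] the RFPIM can have the wrong sign for every informative variable until the sample size is exponential in $p$. To our knowledge, neither the range nor a systematic sign reversal under independent features has been established before. Proofs are given in the Appendix.

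## 2. Model Framework and Random Forest

We observe $n$ independent copies of $(\mathbf X,Y)$ with $\mathbf X\in[0,1]^p$ and
$$Y=m(\mathbf X)+\epsilon,$$
where $\epsilon$ is centered, square integrable and independent of $\mathbf X$. The function $m$ depends on exactly the features in $\mathcal S=\{1,\dots,s\}$, where $s<p$. These are *informative*, and the others are *noise features*. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathbb P_{\mathbf X})$, and $V=\operatorname{Var}(m(\mathbf X))$.

Each of the $M$ trees is grown on $a_n$ observations drawn without replacement, which leaves $\gamma_n=n-a_n\ge2$ observations out of bag. A tree partitions the feature space into hyperrectangles and predicts the in-bag mean in each. Let $f$ be a generic tree and $m_n$ the infinite forest, that is, the conditional expectation of $f$ given the data. Let $\Pi$ be the orthogonal projection onto the functions that are constant on the leaves of $f$. The excess risk of the forest and the estimation error of the leaf means are
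$$R_n=\mathbb E\|m_n-m\|^2,\qquad e_n=\big(\mathbb E\|f-\Pi m\|^2\big)^{1/2}.$$

Our upper bounds need no further specification. Our examples use features with finite support, as permitted in [13], and satisfy the following conditions.

- **(B1)** The features are independent and uniform on $k\ge2$ equally spaced levels, where $k$ is a power of two.
- **(B2)** The error $\epsilon$ is symmetric and $|\epsilon|\le\epsilon_0$.
- **(B3)** The number of candidate features satisfies $v_{try}\ge\alpha p$ for a fixed $\alpha\in(0,1]$.

We label the levels $0,\dots,k-1$. A *cell* $C$ is a product of intervals of levels, called its sides. Its probability is $\operatorname{vol}(C)$, and the mean of a function $g$ on it is $\bar g_C$. A feature is *fresh* in $C$ if its side contains all levels. It is *fixed* if its side is a single level, and *open* if it is not fixed.

A cut $(j,z)$, with $z$ a half-integer, divides $C$ into $C_-$ and $C_+$. It is *admissible* if both parts contain in-bag observations. The empirical and theoretical CART criteria are
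$$L_{n,C}(j,z)=\frac{N_-N_+}{(N_-+N_+)^2}(\bar Y_--\bar Y_+)^2,\qquad L_C(j,z)=\tau(1-\tau)(\bar m_{C_-}-\bar m_{C_+})^2,$$
where $N_\pm$ and $\bar Y_\pm$ are in-bag counts and means, and $\tau=\operatorname{vol}(C_-)/\operatorname{vol}(C)$.

A node is a leaf if it holds at most $\ell_n$ in-bag observations or has no admissible cut. Otherwise $v_{try}$ distinct features are drawn uniformly, and the draw is repeated if none of them has an admissible cut. The best admissible cut along these features is made, with ties broken uniformly. The choice $\ell_n=1$ gives fully grown trees. The same observations determine the cuts and the leaf means.

Put $\varphi(x)=x-(k-1)/2$ and $\chi(x)=\operatorname{sign}\varphi(x)$. Let $C$ be a cell in which all noise features are fresh. We call $C$ *flat* if $m$ is affine on $C$. We call it *blind* if on $C$
$$m(\mathbf x)=\lambda(\mathbf x)+b\,\chi(x_u)\chi(x_v),$$
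where $u\ne v$ are fresh informative features and $\lambda$ is affine and free of $x_u,x_v$. The next proposition describes trees of any depth in such cells. Part (b) is a version of the coupling and symmetry argument of [16].

**Proposition 1.** *Assume (B1) and (B2). Let $C$ be flat or blind, and grow a tree $f_C$ with root $C$ from $N\ge1$ independent observations conditioned on $\mathbf X\in C$.*

*(a) The average of $f_C$ over $C$ has expectation $\bar m_C$.*

*(b) If $C$ is blind, the path of an independent uniform point of $C$ contains a cut along $u$ or $v$ with probability at most $2k\log(N)/(p-s)$.*

## 3. Permutation Importance of the Random Forest

Let $O_t$ be the out-of-bag set of the tree $f_t$. Let $\mathbf X_i^{\pi_{j,t}}$ arise from $\mathbf X_i$ by permuting feature $j$ within $O_t$, using a permutation chosen independently of the data. The RFPIM and its theoretical counterpart [8, 13] are
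$$I^{OOB}_{n,M}(j)=\frac1{M\gamma_n}\sum_{t=1}^M\sum_{i\in O_t}\Big\{\big(Y_i-f_t(\mathbf X_i^{\pi_{j,t}})\big)^2-\big(Y_i-f_t(\mathbf X_i)\big)^2\Big\}$$
and
$$I(j)=\mathbb E\big[(m(\mathbf X)-m(\mathbf X^{(j)}))^2\big].$$
Here $\mathbf X^{(j)}$ is $\mathbf X$ with coordinate $j$ replaced by an independent copy.

**Assumptions** (from [13]).

- **(A1)** $s\ge1$.
- **(A2)** The permutations have no fixed points.
- **(A3)** The features are independent.
- **(A4)** $m$ is bounded.
- **(A5)** $R_n\to0$.

Condition (A3) is worded as pairwise independence in [13]. We use mutual independence, as do the proof given there and the later paper [7]. Our examples satisfy both versions. Theorem 1 of [13] states that under (A1)–(A5) the expected RFPIM equals $0$ for $j\notin\mathcal S$ and tends to $I(j)$ for $j\in\mathcal S$.

We first record what can be said without (A5). Let $\Delta_jg=g-\mathbb E[g(\mathbf X)\mid X_l,\ l\ne j]$.

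**Proposition 2.** *Assume (A2)–(A4), and put $\mu_j=\mathbb E[I^{OOB}_{n,M}(j)]$. Then $I(j)=2\|\Delta_jm\|^2$ and $\mu_j=2\,\mathbb E\langle\Delta_jm,f\rangle$. Moreover,*
$$|\mu_j-I(j)|\le\sqrt{2I(j)R_n},\tag{1}$$
$$|\mu_j-I(j)/2|\le\sqrt{I(j)V/2}+\sqrt{2I(j)}\,e_n.\tag{2}$$
*If $m$ is additive, then $\mu_j$ lies within $\sqrt{2I(j)}\,e_n$ of the interval $[0,I(j)]$.*

Inequality (1) is the finite-sample form of the Cauchy–Schwarz step that concludes the proof in [13]. Inequality (2) is an elementary property of two orthogonal projections. The last statement shows that in additive models, up to estimation error, importances can only shrink. This agrees with the shrinkage reported in the high-dimensional simulations of [13].

Neither inequality uses the fact that the cuts are chosen greedily, and each concerns one variable at a time. One might thus expect better bounds for CART, or at least for some of the informative variables. Our main result rules this out.

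**Theorem 1.** *Fix $k$, $\alpha$, $\epsilon_0$ and $\eta>0$. Fix also $q\in\{1/k,\dots,(k-1)/k\}$, real numbers $b_1\neq0$ and $b_2$, and weights $\omega_1,\dots,\omega_d\in[0,1]$, where $d\ge0$. Put*
$$I^*=2q(1-q)(b_1-b_2)^2,\qquad \mu^*=2q(1-q)\,b_1(b_1-b_2),$$
$$R^*=qb_2^2,\qquad V^*=(1-q)b_1^2+qb_2^2.$$
*There are a function $m$ with $s>d$ informative features and a constant $C_0$ with the following property. Set $\omega_j=1$ for $d<j\le s$ and $\omega_j=0$ for $j>s$. Suppose that (A2) and (B1)–(B3) hold and that*
$$p\ge C_0,\qquad C_0\log p\le a_n\le e^{p/C_0},\qquad\gamma_n\ge C_0\log p,\qquad1\le\ell_n\le a_n/C_0.\tag{3}$$
*Then:*

*(a) $|I(j)-\omega_jI^*|\le\eta$ for all $j$, and $|V-V^*|\le\eta$.*

*(b) For every $M\ge1$,*
$$\mathbb E\Big[\max_{1\le j\le p}\big|I^{OOB}_{n,M}(j)-\omega_j\mu^*\big|\Big]\le\eta.$$

*(c) If also $\ell_n\ge C_0\log(a_n)\log(p)$, then $e_n\le\eta$ and $|R_n-R^*|\le\eta$.*

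For $b_1\ne b_2$, the whole importance vector is therefore multiplied, approximately, by $b_1/(b_1-b_2)$. This factor can be any non-zero real number. When it is negative, the ranking prescribed by the weights is reversed.

To state sharpness, take $p=n+5$ and $a_n=\lceil2n/3\rceil$, as in the high-dimensional simulations of [13], with $v_{try}=\lceil\alpha p\rceil$ and $\ell_n=\lceil\log^3n\rceil$. Call prescribed values of some of the quantities $I(j),\mu_j,R_n,e_n,V$ *attainable* if the following holds. For every $\eta>0$ there is a model satisfying (A1)–(A4), with $m$ not depending on $n$, in which these quantities are within $\eta$ of the prescribed values for all large $n$ and **all** $j\in\mathcal S$.

**Corollary 1.** *Let $I,R\ge0$ and $\mu\in\mathbb R$.*

*(a) The values $(I(j),\mu_j,R_n)=(I,\mu,R)$ are attainable if and only if $|\mu-I|\le\sqrt{2IR}$.*

*(b) The values $(I(j),\mu_j,V,e_n)=(I,\mu,1,0)$ are attainable if and only if $I\le2$ and $|\mu-I/2|\le\sqrt{I/2}$.*

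Three sharp constants follow.

- A positive expected importance is guaranteed when $I(j)>2R_n$, and the factor $2$ cannot be lowered.
- One always has $\mu_j\ge-R_n/2$, and the factor $1/2$ cannot be lowered.
- Up to estimation error, $\mu_j\ge-V/4$. All informative variables approach this value together for $q=1/4$ and $(b_1,b_2)=(1,3)$.

The choice $(b_1,b_2)=(1,2)$ gives $\mu^*=-I^*$ and $R^*/V^*=4q/(1+3q)$. With small $q$, the sign reversal is thus compatible with a forest that explains 99% of the signal variance. For binary features we obtain the following.

**Corollary 2.** *Let $k=2$, and fix $\alpha$, $\epsilon_0$ and $\eta\in(0,1/6)$. There are $m$ and $C_0$ such that, under (A2), (B1)–(B3) and (3), every $j\in\mathcal S$ has $I(j)\ge1/2-\eta$ and $\mu_j\le-1/2+\eta$, and*
$$\mathbb P\Big(\max_{1\le j\le p}\big|I^{OOB}_{n,M}(j)+I(j)\big|\le\eta\Big)\ge1-\eta.$$
*On this event every informative variable is ranked below every noise variable.*

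The error variance may be anywhere in $(0,\epsilon_0^2]$, so a high signal-to-noise ratio gives no protection. Nor does (A5) help before the sample is exponentially large.

**Corollary 3.** *In the model of Corollary 2, take $\ell_n=1$ and $a_n=\lceil2n/3\rceil$. For every fixed $p$, all of (A1)–(A5) hold. For $j\in\mathcal S$, let $n_0(p)$ be the least integer such that $\mu_j>0$ for all $n\ge n_0(p)$. There is a constant $C_1$ such that, for all large $p$,*
$$e^{p/C_0}\le n_0(p)\le C_12^p.$$

## 4. An Explicit Example

Three informative variables suffice to show the mechanism. Code binary features as $\pm1$ and let
$$m(\mathbf x)=(2-x_1)\,x_2x_3+\tfrac12x_1+\tfrac14(1+x_1)\,x_2.\tag{4}$$
Assume (A2), (B1) and (B2), and take $v_{try}=p=n+5$, $a_n=\lceil2n/3\rceil$ and $\ell_n=o(n)$. The following values are exact and are derived at the end of the Appendix.

| $j$ | $1$ | $2$ | $3$ | $\ge4$ |
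|---|---|---|---|---|
| $I(j)$ | $21/8$ | $41/4$ | $10$ | $0$ |
| $\lim_n\mu_j$ | $-3/8$ | $5/4$ | $1$ | $0$ |

Feature 1 has the strongest main effect, and a tree cuts it at the root with probability tending to one. Yet permuting it improves the predictions.

The reason is that the last term of (4) acts as a hint, in the manner of the staircase functions of [1]. On $\{x_1=1\}$ it leads the tree to the interaction $x_2x_3$. On $\{x_1=-1\}$ the interaction is three times as strong, but there is no hint and the tree misses it. A permutation sends some points into the wrong branch. Considering the interaction alone, such a point with $x_1=1$ sees its squared error rise from $0$ to $1$. For such a point with $x_1=-1$, it falls from $9$ to $4$.

Theorem 1 has to overcome two further obstacles. The interacting pair receives positive importance in (4), and feature subsampling disturbs the order of the cuts. We therefore let a stable address function select the pair from a large pool, so that each feature is rarely a member of it. Address functions are a standard device in Boolean analysis [12]. Almost all remaining features jointly take over the role of $x_1$. Small linear terms then steer the order of the cuts, with reserve features absorbing the steps at which the intended feature is not drawn.

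## 5. Conclusion

The bias bound implicit in [13] cannot be improved for Breiman's forest, even if one asks for an improvement at just one informative variable. Independence of the features makes the expected importance of noise variables zero, but it does not determine the sign for informative ones. Consistency cannot be replaced by a small relative risk, and when it holds, its effect may need exponentially many observations to appear.

The results also give negative importances a meaning. Under (A2)–(A4), an expected importance $\mu_j<0$ proves that $j$ is informative and that $R_n\ge2|\mu_j|$. Markedly negative scores therefore deserve investigation.

Our examples are worst cases. They use discrete features, bounded errors and exact cancellations, and $s$ and $C_0$ in Theorem 1 are large. We make no claim about how often the effect occurs in applications.

## 6. Appendix

We attach the randomness of a tree to cells. Each cell $C$ carries, independently, a sequence of candidate sets and a uniform random order of the cuts for breaking ties. Its first candidate set is denoted by $\mathcal V_C$. A cell occurs at most once in a tree, so this reproduces the algorithm of Section 2.

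### Proof of Proposition 1

(a) Let $\varrho$ reflect every side of $C$ about its center, except for side $v$ in the blind case. Then $m(\varrho\mathbf x)=2\bar m_C-m(\mathbf x)$ on $C$. By (B2), the map $(\mathbf X,Y)\mapsto(\varrho\mathbf X,2\bar m_C-Y)$ preserves the law of an observation in $C$. It maps cuts to cuts and preserves admissibility, the criterion and the law of the tie-breaking. Hence $f_C$ has the same law as $2\bar m_C-f_C\circ\varrho$. Averaging over $C$ gives the claim.

(b) Grow a second tree from the same data and randomness, declaring all cuts along $v$ inadmissible. A path of the original tree agrees with that of the second tree until the original cuts along $v$. So if the original path uses $u$ before any use of $v$, the second path uses $u$.

The second tree does not look at feature $v$. The product $\chi(X_u)\chi(X_v)$ is independent of $(X_l)_{l\ne v}$. Therefore $u$ and the $p-s$ noise features are exchangeable in the data seen by this tree. Each of them is used on the path with the same probability $\theta$.

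Every one of these features that is used reduces the volume by a factor at most $1-1/k\le e^{-1/k}$. Thus
$$\frac{(p-s+1)\theta}{k}\le\mathbb E\Big[\log\frac{\operatorname{vol}(C)}{\operatorname{vol}(\text{leaf of the point})}\Big]\le\log N.$$
The last step bounds the entropy of a partition with at most $N$ parts. Interchanging $u$ and $v$ and adding the two bounds proves (b). ∎

### Proof of Proposition 2

By (A3), $\Delta_j$ is an orthogonal projection, $\mathbf X^{(j)}$ has the law of $\mathbf X$, and $I(j)=2\|\Delta_jm\|^2$. Condition on a tree $f$, its out-of-bag index set and the permutation. By (A2), each summand of the RFPIM has conditional mean
$$\mathbb E\big[(Y-f(\mathbf X^{(j)}))^2-(Y-f(\mathbf X))^2\mid f\big]=2\,\mathbb E\big[m(\mathbf X)\{f(\mathbf X)-f(\mathbf X^{(j)})\}\mid f\big]=2\langle\Delta_jm,f\rangle.\tag{5}$$
Hence $\mu_j-I(j)=2\,\mathbb E\langle\Delta_jm,m_n-m\rangle$, and Cauchy–Schwarz gives (1).

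Replacing $f$ by $\Pi m$ changes the expectation of (5) by at most $\sqrt{2I(j)}\,e_n$. With $m_c=m-\mathbb E[m(\mathbf X)]$,
$$2\langle\Delta_jm,\Pi m\rangle=\|\Delta_jm\|^2+\langle\Delta_jm,(2\Pi-\mathrm{Id})m_c\rangle.$$
Since $2\Pi-\mathrm{Id}$ is an isometry, (2) follows.

Now let $m_c=\sum_lg_l(x_l)$ with centered components, so that $\Delta_jm=g_j$. Within a leaf the features are independent. For $l\ne j$, the functions $g_j-\Pi g_j$ and $g_l-\Pi g_l$ are therefore orthogonal. Together with $\langle g_j,g_l\rangle=0$, this gives $\langle g_j,\Pi g_l\rangle=0$. Thus $2\langle\Delta_jm,\Pi m\rangle=2\|\Pi g_j\|^2\in[0,I(j)]$. ∎

### Proof of Theorem 1

**Step 1: From theoretical to empirical trees.** A *skeleton* $\mathcal T$ is a tree with the following properties.

- Each internal cell $C$ is cut along an informative feature, at the unique maximizer of $L_C$ among the cuts along $\mathcal V_C$.
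- Each terminal cell is labelled flat, blind or *failed*. Cells with the first two labels have the respective property and are called *regular*.
- The candidate sets of the strict ancestors of $C$ determine whether $C$ is a regular terminal cell, and its label. Whether it fails may depend on $\mathcal V_C$ as well.

A skeleton is independent of the data. Let $\rho$ be the expected total volume of its failed cells, and $\Pi_{\mathcal T}$ the projection associated with its terminal cells. Call a point *clean* if its leaf in $f$ lies in a regular cell and, in the blind case, $u$ and $v$ are still fresh in that leaf.

**Lemma 1.** *Assume (B1), (B2) and $|m|+\epsilon_0\le H$. There is $c>0$, depending only on $m$, $k$ and $H$, such that the following holds for every skeleton when $\ell_n\le ca_n$. Put*
$$\zeta=\rho+\frac{2k\log a_n}{p-s}+\frac pc\,e^{-ca_n}.$$

*(a) An independent point $\mathbf X$ is clean with probability at least $1-\zeta$.*

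*(b) Let $\psi$ be a deterministic function with $|\psi|\le1$. Suppose that $\psi$ is constant on each cell labelled flat and depends only on $(x_u,x_v)$ on each cell labelled blind. Suppose also that regular cells have volume at most $v_0$. Then $\langle\psi,f-\Pi_{\mathcal T}m\rangle=\xi_1+\xi_2$, where*
$$\mathbb E\xi_1=0,\qquad\mathbb E\xi_1^2\le4H^2v_0,\qquad\mathbb E|\xi_2|\le2H\zeta.$$

*Proof.* There are at most $k^{2s}$ cells in which all noise features are fresh. Each has at most $kp$ cuts into two non-empty parts, and each part has volume at least $k^{-s-1}$. The values of $L_C$ for these cuts form a finite set that does not depend on $p$. Let $g>0$ be a lower bound for the distance between distinct values.

Let $G$ be the event that each of these parts holds more than $\ell_n$ in-bag observations and that $|L_{n,C}-L_C|<g/2$ for each of these cuts. Apply Hoeffding's inequality to the count and the response sum of each part. For small enough $c$, a union bound gives $\mathbb P(G^c)\le c^{-1}pe^{-ca_n}$. On $G$, induction from the root shows that $f$ makes all cuts of $\mathcal T$.

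Whether or not $G$ occurs, grow in each regular cell $C$ a tree $f_C$ from the in-bag observations in $C$ and the attached randomness. Set $f_C=\bar m_C$ if there are no such observations. On $G$ we have $f=f_C$ on $C$.

Condition on $\mathcal T$ and on which terminal cell contains each in-bag observation, but not on $G$. This does not involve the randomness attached to regular cells or their subcells. Hence the $f_C$ are conditionally independent, and Proposition 1 applies to those with data. Its part (b) gives (a).

Let $\xi_C$ be the average of $f_C-\bar m_C$ over $C$, and put
$$\xi_1=\sum_{C\text{ regular}}\operatorname{vol}(C)\,\bar\psi_C\,\xi_C.$$
The $\xi_C$ are conditionally independent, centered and bounded by $2H$. This gives both statements on $\xi_1$.

Up to an error of at most $2H\{\mathbf 1_{G^c}+\operatorname{vol}(\text{failed cells})\}$, the remainder $\xi_2$ equals
$$\sum_{C\text{ blind}}\int_C(\psi-\bar\psi_C)f_C\,d\mathbb P_{\mathbf X}.$$
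A leaf of $f_C$ in which $u$ and $v$ are fresh contributes zero. Any other leaf contributes at most $2H$ times its volume. Proposition 1(b) completes the proof. ∎

**Step 2: The regression function.** We choose a large integer $K$, then a set $A$, then a large integer $r$, then a small $\delta>0$, and finally $C_0$.

Take a set $A$ of at least $K$ features, disjoint from $\{1,\dots,d\}$. Let the *address* $\iota(\mathbf x)\in\{1,\dots,K\}$ be the bin containing the standardized sum of the $x_j$, $j\in A$, where the bins are delimited by the standard normal quantiles of orders $1/K,\dots,(K-1)/K$. Let $\Gamma$ be the set of points whose address can be changed by altering one coordinate. By the central limit theorem, for $|A|$ large enough,
$$\Big|\mathbb P(\iota\le\kappa)-\frac\kappa K\Big|<\frac1{2K}\quad(1\le\kappa\le K),\qquad\mathbb P(\Gamma)\le\frac1K.\tag{6}$$
In particular, $0<\mathbb P(\iota=\kappa)<2/K$.

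Put $w=kr^2$. The set $\mathcal S$ consists of the disjoint groups
$$A,\quad B,\quad\{1,\dots,d\},\quad P_1,\ \dots,\ P_K,\qquad\text{where }P_\kappa=(T_\kappa,u_\kappa,v_\kappa,F_\kappa).$$
The sets $B$, $T_\kappa$ and $F_\kappa$ have $w$ elements each, and $u_\kappa,v_\kappa$ are single features. Let $\nu(j)\in\{1,\dots,s\}$ be the position of $j$ in this list. Since $s=|A|+w+d+K(2w+2)$ is polynomial in $r$, we can choose $r$ such that
$$2ks(1-\alpha)^r\le1/K.\tag{7}$$

Let $J_\kappa$ be $\mathcal S\setminus P_\kappa$ without those $j\le d$ for which $\kappa>\omega_jK$. Writing $\iota=\iota(\mathbf x)$, define
$$D=\Big\{\mathbf x:\ \Big(\sum_{j\in J_\iota}x_j\Big)\bmod k<qk\Big\},\qquad Z=\chi(x_{u_\iota})\chi(x_{v_\iota}),$$
$$m_0=Z\,(b_1\mathbf 1_{D^c}+b_2\mathbf 1_D),\qquad g_0=b_1Z\,\mathbf 1_{D^c}.$$
Because $B\subset J_\kappa$ for every $\kappa$, the event $D$ has probability $q$ and is independent of $(\iota,Z)$. The function $g_0$ is the part of $m_0$ that the trees will learn. We set $m=m_0+h$, where
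$$h(\mathbf x)=\sum_{j\in\mathcal S\setminus P_\iota}\delta^{\nu(j)}\varphi(x_j)+\sum_{j\in T_\iota\cup F_\iota}\delta^{s+\nu(j)}\varphi(x_j)+\mathbf 1_{D^c}(\mathbf x)\sum_{j\in\{u_\iota,v_\iota\}}\delta^{s+\nu(j)}\varphi(x_j).$$
We take $\delta$ so small that $|h|\le1/K$ and that Lemma 2 below holds. Then $H=|b_1|+|b_2|+1+\epsilon_0$ bounds $|m|+\epsilon_0$, and hence $|Y|$ and $|f|$.

**Step 3: The order of the cuts.** The skeleton passes through up to three phases. Each has an *urgent* set $U$ and a *reserve* $W$, and ends when all of $U$ is fixed. After Phase 1 the address has a constant value $\kappa$ on the cell.

| Phase | $U$ | $W$ |
|---|---|---|
| 1 | $A$ | $B$ |
| 2 | $\mathcal S\setminus(A\cup P_\kappa)$ | $T_\kappa$ |
| 3 (only outside $D$) | $T_\kappa\cup\{u_\kappa,v_\kappa\}$ | $F_\kappa$ |

A cell *belongs to a phase* if its sides are dyadic intervals, the urgent sets of earlier phases are fixed, and every other feature outside $U\cup W$ is fresh. In Phase 3 it must also be disjoint from $D$. The *score* of an open feature $j$ is $\max_zL_C(j,z)$.

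**Lemma 2.** *For small enough $\delta$, not depending on $p$, the following holds in every cell belonging to a phase. Each open feature of $U\cup W$ has a unique best cut, at the midpoint of its side. The scores of these features are positive and distinct. They are larger on $U$ than on $W$, and they exceed the scores of all other features.*

*Proof.* The criterion $L_C(j,\cdot)$ depends only on the marginal function $x\mapsto\mathbb E[m(\mathbf X)\mid\mathbf X\in C,X_j=x]$, up to an additive constant. For the marginal $\varphi$ on a side with $2l$ levels, it equals $\tau(1-\tau)l^2$. For the marginal $\chi$ on a full side, it equals $\min(\tau,1-\tau)/\max(\tau,1-\tau)$. Both have a unique maximum at $\tau=1/2$.

Put $\nu'(j)=s+\nu(j)$ for $j\in P_\kappa$ in Phases 2 and 3, and $\nu'(j)=\nu(j)$ otherwise. These exponents are distinct and are smaller on $U$ than on $W$. Let $\nu^*$ be their maximum over $U\cup W$. On $C$, as $\delta\to0$,
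$$h(\mathbf x)=\text{const}+\sum_{j\in U\cup W}\delta^{\nu'(j)}\varphi(x_j)+O(\delta^{\nu^*+1}).$$

The function $m_0$ is a sum over addresses $\kappa$ of $\chi(x_{u_\kappa})\chi(x_{v_\kappa})$ times a factor free of the features in $P_\kappa$. In Phases 1 and 2, both $u_\kappa$ and $v_\kappa$ are fresh for every address that occurs in $C$. At least one of them is integrated out in any marginal, so all marginals of $m_0$ vanish.

In Phase 3, $m_0=b_1\chi(x_{u_\kappa})\chi(x_{v_\kappa})$ on $C$, and $\chi$ is constant on every proper dyadic interval. A non-constant marginal of $m_0$ thus occurs only if exactly one of the pair is fresh. That feature is urgent, and its marginal is $\pm b_1\chi$.

Consequently, up to a constant, an open $j\in U\cup W$ has marginal $\delta^{\nu'(j)}(\varphi+O(\delta))$. The one possible exception is urgent and has marginal $\pm b_1\chi+O(\delta)$. All other features have scores $O(\delta^{2\nu^*+2})$, and noise features have score zero. There are finitely many cells to consider, so the claim follows. ∎

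Every feature of $\mathcal S$ is an open member of $U\cup W$ in some cell belonging to a phase. By Lemma 2, all $s$ features are therefore informative.

We now define the skeleton. At each step of a phase, rank the open features of $U\cup W$ by score. Declare the cell failed in either of two cases:

1. $\mathcal V_C$ contains none of the $r$ best features.
2. $\mathcal V_C$ misses the currently best feature, and the same happened at the preceding $r-1$ steps of the phase.

Otherwise, cut the best feature in $\mathcal V_C$ at its midpoint. By Lemma 2, this is the unique maximizer of $L_C$ along $\mathcal V_C$.

A cell completing Phase 2 lies in $D$ or in $D^c$. In the first case it is blind with pair $u_\kappa,v_\kappa$, and we stop. In the second case we run Phase 3, and a cell completing it is flat. All regular cells have volume at most $k^{-|A|}\le1/K$.

**Lemma 3.** *At every step at least $r$ reserve features are fresh, so the ranking has at least $r$ entries. Moreover, $\rho\le1/K$.*

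*Proof.* The reserve is fresh when a phase starts. No reserve feature is cut while at least $r$ urgent features are open. Once fewer than $r$ are open, at most $(r-1)(k-1)$ urgent cuts remain on the path in this phase. Any $r$ consecutive cuts of the phase include a cut of the currently best feature, which is urgent. So at most $r(r-1)(k-1)\le w-r$ further cuts are made, which proves the first claim.

The path of a fixed point has at most $ks$ steps, each with a new independent candidate set. By (B3), a candidate set misses $r$ given features with probability at most $(1-\alpha)^r$. The probability of $r$ consecutive misses of the best feature, starting at a given step, obeys the same bound. A union bound and (7) give $\rho\le1/K$. ∎

**Step 4: Parts (a) and (b).** From here on, the constants in $O(\cdot)$ depend only on $H$ and $d$. By (3), we have $\zeta=O(1/K)$ and $\ell_n\le ca_n$ once $C_0$ is large. For $1\le j\le p$ put
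$$\psi_j=(b_2-b_1)\,Z\,(\mathbf 1_D-q)\,\mathbf 1\{\iota\le\omega_jK\}.$$
For $j>s$, both $\psi_j$ and $\Delta_jm$ vanish.

Let $j\le s$, and let $\mathbf x\notin\Gamma$ satisfy $j\notin P_{\iota(\mathbf x)}$. Varying $x_j$ changes neither $\iota$ nor $Z$. If $j\in J_\iota$, the sum defining $D$ runs through all residues, so $\mathbf 1_D$ averages to $q$. If $j\notin J_\iota$, then $m_0$ does not change. In both cases $\Delta_jm_0(\mathbf x)=\psi_j(\mathbf x)$. By (6), the excluded points have probability at most $3/K$. Hence
$$\max_j\|\Delta_jm-\psi_j\|=O(K^{-1/2}).\tag{8}$$
Since $\mathbb P(\iota\le\omega_jK)=\omega_j+O(1/K)$, direct computation gives
$$2\|\psi_j\|^2=\omega_jI^*+O(1/K),\qquad2\langle\psi_j,g_0\rangle=\omega_j\mu^*+O(1/K).\tag{9}$$
Also $\mathbb E[m_0(\mathbf X)]=0$, $\|m_0\|^2=V^*$ and $\|m_0-g_0\|^2=R^*$. This proves (a) for large $K$.

Each $\psi_j$ is constant on the flat cells of the skeleton and a multiple of $Z$ on each blind cell. On regular cells $|\Pi_{\mathcal T}m-g_0|\le1/K$. Lemma 1(b), applied to a rescaled $\psi_j$, and Lemma 3 therefore give
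$$\mathbb E|\langle\psi_j,f-g_0\rangle|=O(K^{-1/2}).$$
There are at most $d+1$ distinct non-zero functions $\psi_j$. Using (8), (9) and $|f|\le H$, we obtain
$$\mathbb E\max_j\big|2\langle\Delta_jm,f\rangle-\omega_j\mu^*\big|=O(K^{-1/2}).\tag{10}$$

Now condition on one tree, its out-of-bag index set and its permutations. By (5), its importance score for feature $j$ has mean $2\langle\Delta_jm,f\rangle$. One out-of-bag observation enters at most two summands, so it changes the score by at most $16H^2/\gamma_n$. By the bounded differences inequality and a union bound, the largest of the $p$ deviations has expectation
$$O\big(\sqrt{\log(p)/\gamma_n}\big)=O(C_0^{-1/2}).$$
Together with (10), this proves (b) for $M=1$ when $K$ and $C_0$ are large. The triangle inequality extends it to every $M$.

**Step 5: Part (c).** We use a uniform concentration argument of the kind developed in [17]. Let $\mathcal C$ be the family of cells of volume at least $\ell_n/(2ka_n)$. In such a cell at most $k\log(2ka_n)$ features are not fresh. Hence
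$$\log|\mathcal C|\le k\log(2ka_n)\log(k^2p).$$

For $C\in\mathcal C$, consider the centered variables
$$\mathbf 1_C(\mathbf X_i)-\operatorname{vol}(C)\qquad\text{and}\qquad(Y_i-\bar m_C)\mathbf 1_C(\mathbf X_i).$$
They are bounded by $2H$ and have variance at most $4H^2\operatorname{vol}(C)$. By Bernstein's inequality, both in-bag sums are at most $a_n\operatorname{vol}(C)/(2K)$ in absolute value, except with probability at most $4e^{-c'\ell_n}$, where $c'=c'(H,K,k)>0$. For large $C_0$, this holds for all $C\in\mathcal C$ simultaneously with probability at least $1-1/K$.

On that event, each $C\in\mathcal C$ holds between $a_n\operatorname{vol}(C)/2$ and $2a_n\operatorname{vol}(C)$ observations, and its in-bag mean is within $1/K$ of $\bar m_C$. If such a cell is cut, its volume exceeds $\ell_n/(2a_n)$, so both children lie in $\mathcal C$. By induction all leaves lie in $\mathcal C$. Thus $e_n^2=O(1/K)$.

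At clean points $|\Pi m-g_0|\le1/K$. Lemma 1(a) now yields $\mathbb E\|f-g_0\|^2=O(1/K)$, and Jensen's inequality gives the same bound for $m_n$. Therefore
$$\sqrt{R_n}=\|m_0-g_0\|+O(K^{-1/2})=\sqrt{R^*}+O(K^{-1/2}).$$
Taking $K$ large completes the proof. ∎

### Proof of Corollary 1

Necessity follows from (1), (2) and $\|\Delta_jm\|^2\le V$.

For sufficiency, apply Theorem 1 with $d=0$. Its conditions, including that of part (c), hold for large $n$. The set of attainable values is closed, and dyadic rationals are dense. So the starred values, together with $e_n=0$, are attainable for all $q\in(0,1)$ and all real $b_1,b_2$.

(a) By closedness it suffices to treat $0<(\mu-I)^2<2IR$. Choose
$$1-q=\frac{(\mu-I)^2}{2IR},\qquad b_2=\sqrt{R/q},\qquad b_1-b_2=\operatorname{sign}(\mu-I)\sqrt{\frac I{2q(1-q)}}.$$
Then $I^*=I$, $R^*=R$ and $\mu^*-I^*=2q(1-q)b_2(b_1-b_2)=\mu-I$.

(b) For $x\in\mathbb R$ and $y\in(0,\pi/2)$, take $q=\cos^2y$, $b_1=\cos x/\sin y$ and $b_2=\sin x/\cos y$. Then $V^*=1$ and
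$$I^*=2\cos^2(x+y),\qquad\mu^*-I^*/2=\cos(x+y)\cos(x-y).$$
As $(x,y)$ ranges over $\mathbb R\times[0,\pi/2]$, the pair $(\cos(x+y),\cos(x-y))$ covers $[-1,1]^2$. Closedness gives the claim. ∎

### Proof of Corollary 2

Apply Theorem 1 with $d=0$, $q=1/2$, $(b_1,b_2)=(1,2)$ and accuracy $\eta^2/2$. Then $I^*=1/2=-\mu^*$, which gives the bounds on $I(j)$ and $\mu_j$. By Markov's inequality, the maximum in part (b) is at most $\eta/2$ with probability at least $1-\eta$. Part (a) then gives the stated event. On it, informative scores are at most $-1/2+2\eta<-\eta$, whereas noise scores are at least $-\eta$. ∎

### Proof of Corollary 3

For large $p$, the sample size $n=\lfloor e^{p/C_0}\rfloor$ satisfies (3). Hence $\mu_j<0$ at this $n$, which proves the lower bound.

Let $N_{\mathbf x}$ be the number of in-bag observations at the grid point $\mathbf x$. If $N_{\mathbf x}\ge1$, the leaf of $\mathbf x$ in a fully grown tree contains exactly these observations. Therefore
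$$\mathbb E\big[(f(\mathbf x)-m(\mathbf x))^2\big]\le8H^2\,\mathbb E\Big[\frac1{N_{\mathbf x}+1}\Big]\le\frac{8H^2\,2^p}{a_n}.$$
By Jensen's inequality $R_n$ obeys the same bound, so (A5) holds for fixed $p$. Conditions (A1)–(A4) hold by construction. Since $I(j)>1/3$, inequality (1) gives $\mu_j>0$ as soon as $a_n\ge48H^22^p$. ∎

### Proof of the values in Section 4

At the root, the marginal coefficients of $x_1,x_2,x_3$ are $1/2,1/4,0$, so the theoretical tree cuts $x_1$. The cell $\{x_1=-1\}$ is blind, because $m=3x_2x_3-1/2$ there. On $\{x_1=1\}$ we have $m=x_2x_3+x_2/2+1/2$. The unique best cuts are along $x_2$ and then $x_3$, and they produce four flat cells.

This is a skeleton with $\rho=0$ and
$$\Pi_{\mathcal T}m=\tfrac12x_1+(1+x_1)\big(\tfrac14x_2+\tfrac12x_2x_3\big).$$
After rescaling, each $\Delta_jm$ satisfies the conditions of Lemma 1(b), and $\zeta\to0$. Proposition 2 thus gives $\mu_j\to2\langle\Delta_jm,\Pi_{\mathcal T}m\rangle$. The table follows from
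$$\Delta_1m=x_1\big(\tfrac12+\tfrac14x_2-x_2x_3\big),\qquad\Delta_3m=(2-x_1)x_2x_3,\qquad\Delta_2m=\Delta_3m+\tfrac14(1+x_1)x_2$$
and the orthonormality of the monomials. ∎
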